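# A Square-Root Law for Inactivation Decoding of Fountain Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exponent of the smallest number of inactivations needed to triangularize a fountain code with $k$ input symbols. The code may use any precode with $h=k^{1+o(1)}$ intermediate symbols and $h-k$ parity checks. Its output symbols are drawn independently from an arbitrary distribution. We prove that the receiver overhead plus the expected number of inactivations is at least $k^{1/2-o(1)}$, even if the inactive symbols are chosen by exhaustive search. The exponent is tight: at zero overhead, random inactivation triangularizes the ideal soliton LT code with at most $6\sqrt k$ inactivations on average.

## I. Introduction

A fountain encoder [1] produces as many output symbols as its receivers require, each drawn afresh from the same distribution. LT codes [2] made this idea practical, and Raptor codes [3] improved them by adding a precode. Practical receivers commonly use inactivation decoding [4], [5]. This decoder resolves one variable at a time, declares a variable inactive whenever it stalls, and finally applies Gaussian elimination to the inactive variables. A designer therefore wants both a small receiver overhead and few inactivations.

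Lázaro, Liva and Bauch [6], building on [7], computed the mean and the distribution of the number of inactivations of an LT code under random inactivation. They extended the method to Raptor code design in [8]. Batched sparse codes were treated in [9], and a random walk model for the ideal soliton distribution was given in [10]. Better strategies than random inactivation are known [11], and about $\sqrt k$ inactive symbols is a customary design target [5], [10]. These works evaluate given ensembles under given strategies. They leave open how much could be gained by optimizing everything, including the precode and the way in which output symbols choose their neighbors. We know of no published converse of this generality.

This paper shows that the exponent $1/2$ cannot be improved. For independent, identically distributed output symbols and $k^{1+o(1)}$ intermediate symbols, the overhead plus the expected *minimum* number of inactivations is at least $k^{1/2-o(1)}$. Neighbors need not be chosen uniformly. The bound thus covers windowed, spatially coupled and unequally weighted ensembles with independent sampling, as well as permanent inactivation.

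The intuition is that of Imry and Ma [12]: the number of equations falling in one half of the system fluctuates by $\sqrt k$. The difficulty is that an optimal strategy sees the whole matrix before deciding which half to resolve first. We show that a code beating the bound would have a nearly self-contained half that is chaotic, meaning that resampling a few symbols makes it unpredictable. This step follows Chatterjee's principle that unusually small variance implies chaos [13]. We then show that such a chaotic half cannot exist. We also borrow the Poisson description of peeling [14], the comparison of overlapping explorations [15], and sample compression [16].

Section II states the model and the main theorem. Section III analyzes triangularization. Section IV constructs the chaotic half, and Section V derives the contradiction. Section VI treats tightness and the distribution of the number of inactivations, and Section VII concludes.

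## II. Inactivation Decoding of Fountain Codes

Let $V$ be a set of $h\ge k$ intermediate symbols, which we call *variables*. A fountain code consists of $h-k$ fixed parity checks and a distribution for the output symbols. Triangularization only permutes rows and columns, so the field and the coefficients are irrelevant. We identify an equation with its support $x\subseteq V$, called its *type*. Types may be assumed nonempty, since replacing an empty equation by any other can only help the decoder.

The receiver collects a sample $\omega$ of $m=k+\delta$ output symbols, with $\delta\geq0$. Their types are independent with a common law $\mu$. The *equations* are the checks together with the received symbols.

**Algorithm 1 (Triangularization with inactive set $S$).** List the variables of $S$ in index order. Then repeatedly append the smallest variable $v$ that is the only unlisted variable of some equation. Let $r(v)$ be the first such equation in a fixed order of the types.

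Call $S$ *feasible* if every variable gets listed. The inactive set produced by any inactivation strategy is feasible. Let $N$ be the smallest size of a feasible set.

**Theorem 1.** *For every sequence of fountain codes with $k\to\infty$ and $h=k^{1+o(1)}$, and all overheads $\delta=\delta(k)\ge0$,*
$$\mathbb E[N]+\delta\ \ge\ k^{1/2-o(1)}.$$

Unless stated otherwise, $S$ is the first feasible set of size $N$ in a fixed order. The equations $r(v)$ are called *used*. For a sample of any size $n$, the number of unused equations is
$$W=N+n-k.$$
Adding a symbol decreases $N$ by $0$ or $1$, so it increases $W$ by $1$ or $0$.

**Definition 1 (Pivot).** The pivot $\pi(x)$ of a type $x$, received or not, is its last variable in the list. In particular $\pi(r(v))=v$.

**Definition 2 (Deficiency, cut and frontier).** For $U\subseteq V$:

- the *deficiency* $f(U)$ is $|U|$ minus the number of equations contained in $U$;
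- the *cut* $Z(U)$ is the set of $v\in U$ such that $v\in S$ or $r(v)\not\subseteq U$;
- the *frontier* $R(U)$ is the set of $v$ such that $x\setminus U=\{v\}$ for some equation $x$.

**Example 1.** Let $h=k=4$ and receive $\{1\},\{1,2,3\},\{2,3\},\{3,4\}$. The set $S=\{2\}$ gives the list $2,1,3,4$, and $N=W=1$. For $U=\{1,2\}$ we have $f(U)=1$, $Z(U)=\{2\}$ and $R(U)=\{3\}$.

We write $I(U)=\{x:x\subseteq U\}$ and $J(U)=\{x:|x\setminus U|\le1\}$. Samples are regarded as counting measures on types. We abbreviate $\mu[U]=\mu(I(U))$ and $\omega[U]=\omega(I(U))$, and $\mu(\varphi)$ is the mean of a function $\varphi$. A subscript indicates the sample when needed.

**Proposition 1.** *For every $U$,*
$$0\le |Z(U)|\le f(U)+W. \tag{1}$$
*Moreover, $U$ is obtained by* restricted peeling: *start from $Z(U)$, and repeatedly add any variable outside $R(U)$ that is the only missing variable of an equation.*

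*Proof.* Exactly $|U|-|Z(U)|$ used equations and at most $W$ unused ones lie in $U$. This gives (1). Restricted peeling cannot leave $U$, by the definition of $R(U)$. It reaches every variable of $U$, by induction along the list. ∎

Throughout, $k$ is large. The notations $X\lesssim Y$ and $\tilde O(Y)$ hide a factor $k^{o(1)}$. We use the bounded differences inequality [17]: if changing one of $n$ independent variables changes $\Phi$ by at most $c$, then $\mathbb Ee^{\tau(\Phi-\mathbb E\Phi)}\le e^{\tau^2nc^2/8}$ for all real $\tau$.

## III. Analysis of the Triangularization Process

In this section the sample has size $n\in[k/2,2k]$. Put $\nu=n\mu$ and $\nu_v=\nu\{x:\pi(x)=v\}$.

A *scan* inspects the counts $\omega(x)$ one type at a time, each at most once. It may mark a type just before inspecting it. Its decisions depend only on fixed parameters and on the counts already seen. Peeling is a scan, in which a type is inspected as soon as at most one of its variables is missing.

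Let $M$ be the marked set. If the counts were independent Poisson variables with means $\nu(x)$, then $\exp(\tau\omega(M)-(e^\tau-1)\nu(M))$ would have mean one. We have $\nu(M)\le n$, and $e^\tau-1-\tau\le\tau^2$ for $|\tau|\le1$. Conditioning on the total count being $n$ costs a factor $O(\sqrt n)$. Hence
$$\Pr\{|\omega(M)-\nu(M)|>\Delta\}=O\big(\sqrt n\,e^{-\Delta^2/4n}\big). \tag{2}$$
A union bound over the parameters will account for the dependence of $S$ on the whole sample.

**Proposition 2.** *Fix $1\le s\le k$ and $\theta>0$, and put $\Delta=\sqrt{ks}\log k$. With probability at least $1-k^{-2}$ the following holds. If $N,W\le s$, then for all $U,U'$ whose cuts and frontiers have size at most $s$:*

(a) $\nu(J(U)\cap J(U'))=\omega[U\cap U']+O(\Delta)$;

(b) $\nu\{x:\pi(x)\in U,\ x\not\subseteq U\}=O(\Delta)$;

(c) *at most $\theta h+\Delta$ received symbols $x$ have $\nu_{\pi(x)}<\theta$.*

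*Proof.* Each scan below is specified by at most four subsets of $V$ of size at most $s$. There are $e^{O(s\log k)}$ choices. By (2), we may assume that $|\omega(M)-\nu(M)|\le\Delta$ for all of them.

Call $x$ *irregular* if $\pi(x)\in U$ and $x\not\subseteq U$. An irregular equation is unused or has its pivot in $Z(U)$, so there are at most $2s$ of them. Any other used equation in $J(U)\setminus I(U)$ has its pivot in $R(U)$. Thus $\omega(J(U)\setminus I(U))\le3s$, and likewise for $U'$.

(a) Restricted peeling inspects exactly $J(U)$. Running it for $U$ and then for $U'$ inspects $J(U)\cup J(U')$. Apply inclusion–exclusion to $J(U)$, $J(U')$ and their union.

(b) Run restricted peeling for $U$ and then Algorithm 1. In the second phase, mark each newly inspected type whose pivot lies in $U$. The pivot is known at that moment, since it is the only unlisted variable. This scan marks the irregular types outside $J(U)$, so they have $\nu$-mass at most $2s+\Delta$.

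The irregular types inside $J(U)$ form $J(U)\setminus M$, where
$$M=\{x:x\setminus\{\pi(x)\}\subseteq U\}\subseteq J(U).$$
The set $M$ is also marked by a scan, namely Algorithm 1 alone with parameters $S,Z(U),R(U)$. Indeed, membership of $v$ in $U$ can be decided when $v$ is listed. It holds exactly when $v\in Z(U)$, or when $v\notin S\cup R(U)$ and the other variables of $r(v)$ lie in $U$. Therefore $\nu(J(U)\setminus M)\le2s+2\Delta$.

(c) Run Algorithm 1. Mark a type if, after marking it, the marked types with its pivot have total $\nu$-mass below $\theta$. The marked set has mass at most $\theta h$ and contains every $x$ with $\nu_{\pi(x)}<\theta$. ∎

Next we find a set that contains about half of the received symbols and has small deficiency and a small frontier.

**Proposition 3.** *Let $n\ge k$ and $k^{0.9}\le K\le k/4$. With probability at least $1-k^{-2}$, either $W>k^{0.55}$ or some $U$ satisfies*
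$$f(U)\le W,\qquad |\omega[U]-k/2|\le2K,\qquad |R(U)|\lesssim (W+1)k/K .$$

*Proof.* For an arbitrary $S\subseteq V$, let $U_0$ be its closure under peeling with the checks alone. Let $U_{j+1}$ be the same closure of $U_j\cup R(U_j)$. Round $j$ inspects $J(U_j)\setminus J(U_{j-1})$, with $J(U_{-1}):=\emptyset$. Let $\Theta_j$ and $n_j$ be the $\nu$-mass and the count of this set. Divide it into $h+1$ classes according to $x\setminus U_j$, and let $e_j$ be the sum over the classes of $(\text{count}-1)_+$.

For a Poisson variable $P$ with mean $t$,
$$\mathbb Ee^{-(P-1)_+}\le e^{-ct^2/(1+t)}$$
with an absolute constant $c>0$. To see this, note that the negative logarithm of the left side is continuous and positive for $t>0$, of order $t^2$ at zero, and of order $t$ at infinity.

The function $t^2/(1+t)$ is convex and $\Theta_j\le2h$. In the Poisson model it follows that $\exp\sum_j(c\Theta_j^2/4h-e_j)$ has mean at most one. So does each $\exp(n_j-2\Theta_j)$. Apply Markov's inequality with failure probability $h^{-|S|}k^{-5}$, sum over $S$ and $j\le h$, and condition on the sample size. Outside probability $o(k^{-2})$, for all $S$ and $j$,
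$$\sum_j\Theta_j^2\lesssim k\Big(\sum_je_j+|S|+1\Big),\qquad n_j\lesssim\Theta_j+|S|+1 .$$
By (2) we may also assume that $|\omega(J(U_j))-\nu(J(U_j))|\le k^{0.8}$ whenever $|S|\le k^{0.55}$.

Now take the optimal $S$ and suppose $W\le k^{0.55}$. The rounds reach $V$, and $f(U_j)\le N\le W$. Received symbols inspected before round $j$ lie inside $U_j$. Hence $|R(U_j)|$ and $\omega(J(U_j))-\omega[U_j]$ are both at most $n_j$. The rounds use $h-N$ equations, including at most one received symbol per class, so $\sum_je_j\le W$.

Consequently $\sum_j\Theta_j^2\lesssim k(W+1)$, and every $\Theta_j$ is at most $k^{0.8}$. The partial sums $\nu(J(U_j))$ of the $\Theta_j$ increase to $n$. The rounds with $|\nu(J(U_j))-k/2|\le K$ therefore have total mass at least $K$. One of them has $\Theta_j\lesssim k(W+1)/K$, and its set $U_j$ has the required properties. ∎

## IV. Consequences of a Small Number of Inactivations

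Suppose that Theorem 1 is false. Then for some $0<\zeta\le1/10$ and along an infinite sequence of $k$,
$$\mathbb EW\le k^{1/2-\zeta}\quad\text{at sample size }m. \tag{3}$$
We work along this sequence until the end of Section V. Put
$$\lambda=k^{-\zeta/28},\qquad \gamma=k^{-1/2},\qquad D=\lceil\lambda^{12}\sqrt k\rceil .$$
For a sample of any size define
$$\Psi(\omega)=-\min_{U\subseteq V}\Big(f(U)+\lambda|R(U)|+\gamma\big|\omega[U]-k/2\big|\Big).$$
Let $A=A(\omega)$ be the first minimizer in a fixed order of the subsets of $V$. Write $\Psi_n$ for the value on a sample of size $n$. Evaluating each minimizer on the other sample gives
$$\Psi(\omega+x)-\Psi(\omega)\ge \mathbf 1_{I(A)}(x)-\lambda\mathbf 1_{J(A)\setminus I(A)}(x)-\gamma, \tag{4}$$
$$\Psi(\omega+x)-\Psi(\omega)\le \mathbf 1\{x\subseteq A(\omega+x)\}+\gamma. \tag{5}$$

By (3) and bounded differences, $W\le k^{0.55}$ at size $m$, except with probability $O(k^{-2})$. Apply Proposition 3 with $K=\lambda^{14}k$, and use $U=\emptyset$ on the exceptional event. This gives
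$$\mathbb E(-\Psi_m)_+\lesssim\lambda^{14}\sqrt k\le\lambda^2D. \tag{6}$$

Let $m\le n\le m+D+1$, so that $n=k+O(\sqrt k)$. Then $\mathbb EW\lesssim D$. For nested samples, (4) and (1) give $\Psi_m-D-1\le\Psi_n\le W$. Hence $\mathbb E|\Psi_n|\lesssim D$. The quantity $W-\Psi_n$ is the sum of the nonnegative terms $f(A)+W$, $\lambda|R(A)|$ and $\gamma|\omega[A]-k/2|$. Therefore
$$\mathbb E[f(A)+W]\lesssim D,\qquad \mathbb E|R(A)|\lesssim D/\lambda,\qquad \mathbb E\big|\omega[A]-k/2\big|\lesssim\lambda^{12}k. \tag{7}$$
By bounded differences, $|\Psi_n-\mathbb E\Psi_n|\le\sqrt k\log k$ outside a superpolynomially small probability. Thus
$$\operatorname{Var}\Psi_n\lesssim D\sqrt k\lesssim\lambda^{12}k. \tag{8}$$

Let $x_1,\dots,x_n$ be the received types. Choose a set $F$ of $\lceil\lambda^6k\rceil$ indices, and let $\omega_T$ consist of the symbols with indices in the complement $T$. Define
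$$p(x)=\Pr\{x\subseteq A\mid\omega_T\},\qquad p(v)=\Pr\{v\in A\mid\omega_T\},\qquad q(x)=\Pr\{x\in J(A)\mid\omega_T\}.$$
Write $\langle\varphi\rangle$ for the average of $\varphi(x_i)$ over $i\in T$. We first show that $\omega_T$ says almost nothing about which of its own symbols lie in $A$.

**Proposition 4.** *Under (3), uniformly for $m\le n\le m+D$,*
$$\mathbb E\langle|p-\tfrac12|\rangle\lesssim\lambda^{4/3},\qquad \mathbb E\mu\big((p-\tfrac12)_+\big)\lesssim\lambda,\qquad \big|\mathbb E\Psi_{n+1}-\mathbb E\Psi_n-\tfrac12\big|\lesssim\lambda^{4/3}.$$

*Proof.* Put $\alpha(x)=\mathbb E[\Psi(\omega+x)-\Psi(\omega)\mid\omega_T]$ and $\bar\alpha=\mu(\alpha)$. Reveal the $n+1$ symbols of $\omega+x$ in the order $T,x,F$. Then $\alpha(x)-\bar\alpha$ is the martingale increment of $\Psi_{n+1}$ at $x$. By symmetry and Jensen's inequality, the second moments of these increments are nondecreasing. So (8) gives $\mathbb E\mu((\alpha-\bar\alpha)^2)\le\operatorname{Var}\Psi_{n+1}/|F|\lesssim\lambda^6$, and
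$$\mathbb E\mu(|\alpha-\bar\alpha|)\lesssim\lambda^3. \tag{9}$$
From (5), (7) and exchangeability we also have
$$\mathbb E\bar\alpha\le\tfrac12+\tilde O(\lambda^{12}),\qquad \mathbb E|\langle p\rangle-\tfrac12|\lesssim\lambda^6. \tag{10}$$

Apply Proposition 2 to the sample $\omega_T$, with its own pivots $\pi$ and with $s=2|F|$. Take $U=A$, and let $U'$ be a conditionally independent copy of $A$ given $\omega_T$. Deleting the symbols in $F$ increases $N$ and $f$ by at most $|F|$, and does not increase $W$ or $R$. By (1), (7) and Markov's inequality, the hypotheses fail with probability $\lesssim\lambda^3$. Also $\Delta/k\lesssim\lambda^3$.

Part (a), applied to the pairs $(U,U)$ and $(U,U')$, compares the first two moments of $q$ under $\mu$ with those of $p$ on $\omega_T$. Together with part (b), it gives
$$\mathbb E\mu\big((q-\tfrac12)^2\big)\le\mathbb E\langle(p-\tfrac12)^2\rangle+\tilde O(\lambda^3),\qquad \mathbb E\mu(p\circ\pi-p)\lesssim\lambda^3. \tag{11}$$
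By part (c), all but $\theta h+\Delta+s$ symbols of $\omega_T$ have distinct pivots $v$ with $\nu_v\ge\theta$. Hence every $\varphi:V\to[0,10]$ determined by $\omega_T$ satisfies
$$\mathbb E\langle\varphi\circ\pi\rangle\lesssim\theta^{-1}\mathbb E\mu(\varphi\circ\pi)+\theta+\lambda^3.$$
Choosing $\theta=(\mathbb E\mu(\varphi\circ\pi)+\lambda^3)^{1/2}$, we get
$$\mathbb E\langle\varphi\circ\pi\rangle\lesssim\big(\mathbb E\mu(\varphi\circ\pi)+\lambda^3\big)^{1/2}. \tag{12}$$

Let $\beta=\mathbb E\langle(p-\bar\alpha)_+\rangle+\lambda^3$. The identity $|z|=2z_+-z$ and (10) give $\mathbb E\langle|p-\bar\alpha|\rangle\lesssim\beta$. Then (10) and (11) give
$$\mathbb E|\bar\alpha-\tfrac12|\lesssim\beta,\qquad \mathbb E\langle|p-\tfrac12|\rangle\lesssim\beta,\qquad \mathbb E\mu(|q-\bar\alpha|)\lesssim\beta^{1/2}. \tag{13}$$
Taking conditional expectations in (4) yields
$$(1+\lambda)(p-\bar\alpha)\le\lambda(q-\bar\alpha)+(\alpha-\bar\alpha)+\gamma. \tag{14}$$
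Since $p(\pi(x))\ge p(x)$, it follows that
$$(p\circ\pi-\bar\alpha)_+\le\lambda|q-\bar\alpha|+\big(|\alpha-\bar\alpha|+\gamma+p\circ\pi-p\big).$$

Average this inequality under $\mu$ over the types with a given pivot $v$. We obtain $(p(v)-\bar\alpha)_+\le\lambda\varphi_1(v)+\varphi_2(v)$ for two functions with values in $[0,10]$. By (13), $\mathbb E\mu(\varphi_1\circ\pi)\lesssim\beta^{1/2}$. By (9) and (11), $\mathbb E\mu(\varphi_2\circ\pi)\lesssim\lambda^3$. Applying (12) to both, and using $p\le p\circ\pi$ again, we find
$$\beta\lesssim\lambda\beta^{1/4}+\lambda^{3/2}.$$
Therefore $\beta\lesssim\lambda^{4/3}$. The three claims follow from (13), (14), (9) and $\mathbb E\bar\alpha=\mathbb E\Psi_{n+1}-\mathbb E\Psi_n$. ∎

For a fresh type we have so far bounded $p$ only from above. A compression argument gives the other side. It relies on the exponent $4/3$ being larger than one.

**Proposition 5.** *Under (3), there are constants $\kappa>0$ and $a_0<1$ such that the following hold at sample size $n=m+D$.*

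(a) $\mathbb EW+\mathbb E|f(A)|\lesssim k^{a_0/2}$.

(b) $\mu[A]\to1/2$ *in probability.*

(c) *Let $F$ be any set of at least $k^{a_0}$ indices. Let $p_F(x)$ be the conditional probability of $x\subseteq A$ given the symbols outside $F$. Then, for $i\notin F$,*
$$\mathbb E\mu\big((p_F-\tfrac12)^2\big)+\mathbb E\big(p_F(x_i)-\tfrac12\big)^2\le k^{-\kappa}.$$

*Proof.* Define the constants by $k^{a_0}=\lambda^6k$ and $k^{-\kappa}=\lambda^{1/7}$. Part (a) follows from (7).

Write the sample as $\omega+\xi$, where $\omega$ has $m$ symbols and $\xi$ has $D$ symbols, and let $A=A(\omega+\xi)$. By exchangeability and (7), $\mathbb E\xi[A]=D/2+\tilde O(\lambda^{12}D)$. Deleting $\xi$ increases $f(A)$ by $\xi[A]$ and does not enlarge $R(A)$. Summing the last estimate of Proposition 4 and using (6), we get
$$\mathbb E\big[f_\omega(A)+\lambda|R_\omega(A)|\big]\le-\mathbb E\Psi_{m+D}+\mathbb E\xi[A]\lesssim\lambda^{4/3}D.$$
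By (1) and (3), the number $\ell=|Z_\omega(A)|+|R_\omega(A)|$ has mean $\lesssim\lambda^{1/3}D$.

Given $\omega$, Proposition 1 shows that at most $(2h)^j$ sets $U$ have $|Z_\omega(U)|+|R_\omega(U)|=j$. The symbols of $\xi$ are independent of $\omega$. Bounded differences and a union bound over $j$ and $U$ therefore give
$$\xi[A]-D\mu[A]\lesssim\sqrt{D(\ell+1)}$$
with probability at least $1-1/k$. Consequently $\mathbb E\mu[A]\ge\frac12-\tilde O(\lambda^{1/6})$.

Since $\mathbb E\mu(p)=\mathbb E\mu[A]$, Proposition 4 now gives $\mathbb E\mu(|p-\frac12|)\lesssim\lambda^{1/6}$. This proves (c) for $|F|=\lceil k^{a_0}\rceil$. Jensen's inequality extends it to larger $F$.

Finally, Proposition 2(a), applied as in the previous proof, and (7) show that $\mu[A]\le\mu(J(A))\le\frac12+o(1)$ with probability tending to one. Together with the lower bound on $\mathbb E\mu[A]$, this proves (b). ∎

## V. Lower Bound on the Expected Number of Inactivations

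We now show that the conclusions of Proposition 5 are contradictory. All samples of the code have size $n=m+D$. Sets $U_1,\dots,U_L$ divide the types into *cells*, according to the vector $(\mathbf 1\{x\subseteq U_l\})_{l\le L}$.

### A. Exchanging received symbols

The next statement is deterministic. It uses the classical alternating paths between two matchings.

**Proposition 6.** *Let $\omega'$ arise from $\omega$ by removing a collection $Y$ of received symbols and adding a collection $X$ of the same size. Put $W'=W(\omega')$. For any $U_1,\dots,U_L$, with cells $g$,*
$$\sum_g|X(g)-Y(g)|\le\sum_{l=1}^L\Big(4f_\omega(U_l)+8W+4W'+2\big(Y[U_l]-X[U_l]\big)\Big).$$

*Proof.* Let $r$ and $r'$ be the assignments of Algorithm 1 for the two samples. Start at $x\in X$. Whenever the current equation is $r'(v)$, move to $v$ and then to $r(v)$. The resulting paths are disjoint, because $r$ and $r'$ are injective and no path can enter $X$. Each path ends in $Y$, at an equation unused in $\omega'$, or at a variable inactive in $\omega$. Since $N\le W$, all but $W+W'$ elements $x\in X$ are paired with an element $y\in Y$.

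Fix $U$, and consider a pair with $x\subseteq U$ and $y\not\subseteq U$. The first equation $r(v)\not\subseteq U$ on its path has $v\in U$, so $v\in Z(U)$. By (1), there are at most $f(U)+W$ such pairs. The number of pairs with $y\subseteq U$ and $x\not\subseteq U$ exceeds their number by at most $Y[U]-X[U]+W+W'$. Thus $U$ separates at most
$$2f(U)+3W+W'+Y[U]-X[U]$$
pairs. The sum over cells is at most $2(W+W')$ plus twice the number of pairs separated by some $U_l$. ∎

### B. Replicas

For $a\in(a_0,1)$, let $F_a$ consist of the first $\lceil k^a\rceil$ indices. A *replica at level $a$* is the set $A$ computed after independently resampling the symbols in $F_a$. For the cells of $L$ such replicas, put
$$\Gamma(a,s,L)=\mathbb E\sum_{g:\ \mu(g)\le k^{-s}}\mu(g)(1-\mu(g)).$$
Call $s\in[0,a]$ *attained* at level $a$ if, for some integer $t\ge1$,
$$\Gamma\big(a,s,\lceil\log^tk\rceil\big)\ge\log^{-t}k\quad\text{for infinitely many }k. \tag{15}$$
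The value $0$ is attained, since $\Gamma(a,0,L)\ge2\,\mathbb E\big[\mu[A](1-\mu[A])\big]\to\frac12$. Let $\sigma(a)$ be the supremum of the attained values. Informally, replicas at level $a$ distinguish about $k^{\sigma(a)}$ groups of types.

For a partition $\mathcal Q$ of the support of $\mu$, let $\mu_Q$ be $\mu$ conditioned on the part $Q$. Draw $x$ from $\mu$, and draw $x'$ from $\mu_Q$ for the part containing $x$. The probability that exactly one of them lies in $U$ is
$$\operatorname{sep}(U,\mathcal Q)=\sum_Q2\mu(Q)\,\mu_Q[U]\,(1-\mu_Q[U]).$$

**Proposition 7.** *Let $\sigma(a)<s\le a$ and let $t\ge1$ be an integer. For all large $k$, there is a random partition $\mathcal Q$ with at most $k^s+1$ parts and $\mathbb E\operatorname{sep}(A,\mathcal Q)\le\log^{-t}k$. It depends only on the symbols outside $F_a$ and on independent randomness.*

*Proof.* Take $L=\lceil\log^{t+2}k\rceil$ replicas and draw $x$ from $\mu$. Let $w_l$ be the measure of the cell of $x$ under the first $l$ replicas. Since $s>0$ is not attained, $\Pr\{w_L\le k^{-s}\}\le2\log^{-t-2}k$ for all large $k$. Outside this event,
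$$\sum_{l=0}^{L-1}\Big(1-\frac{w_{l+1}}{w_l}\Big)\le\log\frac1{w_L}\le\log k .$$
So some deterministic $l$ has $\mathbb E(1-w_{l+1}/w_l)=O(\log^{-t-1}k)$. This expectation is the mean value of $\operatorname{sep}$ for replica $l+1$ and the cells of the first $l$ replicas. The set $A$ has the same conditional law as that replica.

Finally, merge all cells of measure at most $k^{-s}$ into one part. This adds at most $2\log^{-t-2}k$ to the mean. ∎

### C. Proof of Theorem 1

Since $0\le\sigma(\cdot)\le1$, there are $a_0<a<b<1$ with
$$\sigma(b)<\sigma(a)+\kappa/2 .$$
Otherwise $\sigma(\cdot)$ would grow by $\kappa/2$ at each step of an arbitrarily long increasing sequence of levels. Write $\sigma=\sigma(a)$ and fix
$$0<\tau<\tfrac12\min(b-a,\kappa).$$
Choose $s\ge\sigma-\tau$ attained at level $a$, with exponent $t$, and keep only the $k$ that satisfy (15). Put
$$L=\lceil\log^tk\rceil,\qquad G=k^s,\qquad \varepsilon=\log^{-3t}k,\qquad M=|F_b\setminus F_a|\sim k^b.$$

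**Step 1: an exchange that preserves the law of the sample.** If $\sigma+\kappa/2<b$, let $\mathcal B$ be the partition of Proposition 7 at level $b$, with at most $k^{\sigma+\kappa/2}+1$ parts and accuracy $\varepsilon$. Otherwise let $\mathcal B$ be the partition into single types. In both cases $\mathbb E\operatorname{sep}(A,\mathcal B)\le\varepsilon$.

Let $c_B$ count the symbols with index in $F_b\setminus F_a$ and type in $B\in\mathcal B$. Draw two further independent samples $(z_i')$ and $(z_i'')$ of size $M$ from $\mu$, with counts $c'_B$ and $c''_B$. Put $\underline c_B=\min(c_B,c'_B,c''_B)$.

In each part, keep $\underline c_B$ of the $c_B$ symbols, chosen uniformly, and put the others in $Y$. Let $X'$ consist of $c'_B-\underline c_B$ fresh draws from $\mu_B$ for every $B$. Define $X''$ in the same way from $c''$.

The partition $\mathcal B$ is independent of the symbols in $F_b$. Given their counts, the symbols in $B$ are independent with law $\mu_B$. Hence $\omega-Y+X'$ and $\omega-Y+X''$ each have the same law as $\omega$, as multisets.

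With $p=p_{F_a}$, we claim that
$$\mathbb E\Big[\sum_{y\in Y}p(y)-\sum_{x\in X'}p(x)\Big]=O\big(k^{(b+\sigma-\kappa/2)/2}\big). \tag{16}$$
Since $|X'|=|Y|$, we may replace $p$ by $p-\frac12$. If $\mathcal B$ consists of single types, Proposition 5(c) bounds the left side by $2Mk^{-\kappa/2}$. This suffices because $b\le\sigma+\kappa/2$ in that case.

In the other case, condition on $\mathcal B$. Then
$$\mathbb E(c_B-c'_B)^2\le2M\mu(B),\qquad \mathbb E\frac{(c_B-c'_B)^2}{c_B+c'_B}\le1,$$
with $0/0=0$. For the second bound, pair the two samples and condition on the unordered pairs. The difference is then a sum of at most $c_B+c'_B$ independent signs. The same bounds hold for any two of the three samples. It follows that
$$\mathbb E\sum_B\frac{(c'_B-\underline c_B)^2}{\mu(B)}\le4M|\mathcal B|,\qquad \mathbb E\sum_B\frac{(c_B-\underline c_B)^2}{c_B}\le4|\mathcal B| .$$

The contribution of $X'$ to (16) has the same mean as $\sum_B(c'_B-\underline c_B)\mu_B(p-\frac12)$. Each of the $c_B$ symbols in $B$ enters $Y$ with probability $(c_B-\underline c_B)/c_B$. The Cauchy–Schwarz inequality and Proposition 5(c) therefore bound each contribution by $O\big((Mk^{\sigma+\kappa/2}k^{-\kappa})^{1/2}\big)$. This proves (16).

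**Step 2: adapting the replicas to $\omega$.** Take new replicas $A_l=A(\omega_l)$, $l\le L$, at level $a$. We construct sets $U_1,\dots,U_L$, without using the random draws of the exchange, such that
$$\mathbb Ef_\omega(U_l)\lesssim k^{(a+\sigma+\tau)/2}, \tag{17}$$
$$\mathbb E\mu\big(I(U_l)\,\triangle\, I(A_l)\big)\le3\varepsilon, \tag{18}$$
$$\mathbb E\big(Y[U_l]-X'[U_l]\big)\lesssim k^{(b+\sigma-\kappa/2)/2}. \tag{19}$$
By symmetry, (19) will also hold for $X''$.

Given the symbols outside $F_a$, the replica $A_l$ is independent of $(Y,X')$. So (16) says that $A_l$ itself satisfies (19). If $\sigma+\tau\ge a$, take $U_l=A_l$. Then (17) follows from $f_\omega(A_l)\le f_{\omega_l}(A_l)+|F_a|$ and Proposition 5(a).

Otherwise, let $\mathcal Q$ be the partition of Proposition 7 at level $a$, with at most $k^{\sigma+\tau}+1$ parts and accuracy $\varepsilon$. Let $\mathcal G$ be generated by $\mathcal B$, $\mathcal Q$ and the symbols outside $F_a$. Put
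$$d(U)=\mathbb E\big[Y[U]-X'[U]\mid\mathcal G\big].$$
Place two sets in the same *class* if they have the same value of $\lfloor d(U)\rfloor$ and the same values of $\lfloor k\mu_Q[U]\rfloor$ for all $Q\in\mathcal Q$. The classes are determined by $\mathcal G$, and the logarithm of their number is $\lesssim k^{\sigma+\tau}$. Let $U_l$ minimize $f_\omega$ over the class of $A_l$.

For a fixed class $\mathcal C$, the difference $\min_{\mathcal C}f_\omega-\min_{\mathcal C}f_{\omega_l}$ has mean zero given $\mathcal G$. It depends on $2|F_a|$ independent symbols, each of which changes it by at most one. By bounded differences, its maximum over all classes has mean $\lesssim(k^ak^{\sigma+\tau})^{1/2}$. With Proposition 5(a), this proves (17).

Write $u_Q=\mu_Q[A_l]$. Since $|\mu_Q[U_l]-u_Q|\le1/k$,
$$\mu\big(I(U_l)\triangle I(A_l)\big)\le\sum_Q2\mu(Q)\min(u_Q,1-u_Q)+\frac1k\le2\operatorname{sep}(A_l,\mathcal Q)+\frac1k .$$
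This proves (18). Finally, $U_l$ is independent of $(Y,X')$ given $\mathcal G$, and $d(U_l)\le d(A_l)+1$. This proves (19).

From now on, $g$ ranges over the cells of $U_1,\dots,U_L$. Apply Proposition 6 to both exchanges. By (17), (19) and Proposition 5(a),
$$\mathbb E\sum_g|X'(g)-X''(g)|\lesssim k^{(a+\sigma+\tau)/2}+k^{(b+\sigma-\kappa/2)/2}. \tag{20}$$

**Step 3: the fluctuations are larger.** Condition on $\omega$, $\mathcal B$ and the sets $U_l$. For $x\in B$ put $\psi_g(x)=\mu_B(g)$. Given also $z'$ and $z''$, the mean of $X'(g)-X''(g)$ is
$$H_g=\sum_{i=1}^M\big(\psi_g(z'_i)-\psi_g(z''_i)\big).$$
The summands are independent, symmetric and bounded by one. With $v_g=2M\operatorname{Var}_\mu\psi_g$, we have $\mathbb EH_g^2=v_g$ and $\mathbb EH_g^4\le3v_g^2+v_g$. Hölder's inequality gives
$$\mathbb E|H_g|\ge\frac{v_g}{\sqrt{3v_g+1}}.$$
Call $g$ *small* if $\mu(g)\le2/G$. Since $G\le k^a\le M$, small cells have $3v_g+1\le13M/G$. By Jensen's inequality, after removing the conditioning,
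$$\mathbb E\sum_g|X'(g)-X''(g)|\ge\tfrac12\sqrt{MG}\ \mathbb E\sum_{g\text{ small}}\operatorname{Var}_\mu\psi_g . \tag{21}$$

Draw $x,x'$ as in the definition of $\operatorname{sep}(\cdot,\mathcal B)$. Then
$$\operatorname{Var}_\mu\psi_g=\mu(g)(1-\mu(g))-\Pr\{x\in g,\ x'\notin g\}.$$
The last terms sum to at most $\sum_l\operatorname{sep}(U_l,\mathcal B)$. This has mean at most $7L\varepsilon$, by (18) and because $(A_l,\mathcal B)$ has the law of $(A,\mathcal B)$.

Index the cells by $\{0,1\}^L$. Let $P(g)$ be the measure of the cell of $A_1,\dots,A_L$ with the same index as $g$. By (18),
$$\mathbb E\sum_g|P(g)-\mu(g)|\le6L\varepsilon.$$
If $P(g)\le1/G$, then either $g$ is small or $P(g)\le|P(g)-\mu(g)|$. The function $u(1-u)$ is $1$-Lipschitz on $[0,1]$. Therefore
$$\mathbb E\sum_{g\text{ small}}\operatorname{Var}_\mu\psi_g\ge\Gamma(a,s,L)-13L\varepsilon\ge\tfrac12\log^{-t}k .$$

Combining this with (20) and (21), we obtain
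$$k^{(b+\sigma-\tau)/2}\lesssim k^{(a+\sigma+\tau)/2}+k^{(b+\sigma-\kappa/2)/2}$$
for infinitely many $k$. By the choice of $\tau$, both exponents on the right are strictly smaller than the one on the left. This contradiction refutes (3) and proves Theorem 1. ∎

## VI. Tightness and Distribution of the Number of Inactivations

The exponent in Theorem 1 is attained within the ensemble and strategy analyzed in [6]. The argument combines Luby's uniform release property [2] with the random walk view of the ripple in [10].

**Proposition 8.** *Consider the LT code with $\Omega_1=1/k$ and $\Omega_d=1/(d(d-1))$ for $2\le d\le k$. With $m=k$ received symbols, random inactivation makes at most $6\sqrt k$ inactivations on average.*

*Proof.* Random inactivation can be implemented by always choosing the first active variable in a uniform permutation $v_1,\dots,v_k$. Then $v_j$ is inactivated exactly when peeling from $v_1,\dots,v_{j-1}$ does not reach it. So additional symbols never increase the number of inactivations. A Poisson variable with mean $k$ is at most $k$ with probability at least $1/2$. It thus suffices to prove the bound $3\sqrt k$ for a Poisson number of symbols with mean $k$.

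When the number of active variables drops to $u$, the newly released symbols covering a given active variable have a Poisson count with mean
$$k\sum_{d\ge2}\Omega_d\frac{\binom{k-u-1}{d-2}}{\binom kd}=\frac1{k-1}\sum_{j=0}^{k-u-1}\frac{\binom{k-u-1}{j}}{\binom{k-2}{j}}=\frac1u .$$
The symbols of degree one give the same mean at $u=k$. These counts are independent of each other and of the past.

Let $\rho_u$ active variables be covered before this release, with $\rho_k=0$. The number $\xi_u$ of newly covered variables is binomial with parameters $u-\rho_u$ and $1-e^{-1/u}$. Moreover $\rho_{u-1}=(\rho_u+\xi_u-1)_+$. Given $\rho_u$, we have $\mathbb E\xi_u\le1-\rho_u/u$ and $\mathbb E(\xi_u-1)^2\le1$. Thus, for $u\ge2$,
$$\mathbb E\rho_{u-1}^2\le(1-2/u)\,\mathbb E\rho_u^2+1,$$
and $\mathbb E\rho_u^2\le u$ by downward induction. It follows that
$$\mathbb E\xi_u\ge\big(1-u^{-1/2}\big)\Big(1-\frac1{2u}\Big)\ge1-\tfrac32u^{-1/2}.$$
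The number of inactivations is $k-\sum_u\xi_u$, whose mean is at most $3\sqrt k$. ∎

Hence, at zero overhead, the best expected number of inactivations over all codes covered by Theorem 1 and all strategies is $k^{1/2+o(1)}$. Proposition 8 concerns triangularization only, and does not assert that the matrix has full rank.

The distribution of the number of inactivations matters for a receiver that can handle only a limited number of them [6]. Theorem 1 has the following consequence for such a receiver.

**Corollary 1.** *Under the assumptions of Theorem 1, fix $\zeta>0$ and let $\delta\le k^{1/2-\zeta}$. Then*
$$\Pr\{N>k^{1/2-\zeta}\}\ge k^{-o(1)}\qquad\text{and}\qquad\mathbb E[N^3]\ge k^{3/2-o(1)}.$$

*Proof.* Theorem 1 gives $\mathbb EN\ge k^{1/2-o(1)}$, and Jensen's inequality gives the second claim. By bounded differences, $N\le\mathbb EN+\sqrt k\log k$ except with probability at most $k^{-2}$. Therefore
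$$\mathbb EN\le k^{1/2-\zeta}+\Pr\{N>k^{1/2-\zeta}\}\big(\mathbb EN+\sqrt k\log k\big)+hk^{-2},$$
which gives the first claim. ∎

So a receiver whose overhead and inactivation budget are both at most $k^{1/2-\zeta}$ cannot have a polynomially small failure probability. At such overheads, a cubic elimination step costs at least $k^{3/2-o(1)}$ on average.

## VII. Conclusions and Discussion

We have shown that overhead plus expected inactivations is at least $k^{1/2-o(1)}$ for every fountain code with independent, identically distributed output symbols and $k^{1+o(1)}$ intermediate symbols. At zero overhead, joint optimization of the output distribution, the precode and the strategy gains at most a factor $k^{o(1)}$ in inactivations over the ideal soliton code with random inactivation.

The proof gives no explicit rate for the $o(1)$ term, and a universal bound $c\sqrt k$ remains open. The theorem concerns triangularization by row and column permutations of the $h-k$ checks and the received equations. It does not cover decoders that first add redundant checks or exploit algebraic structure. Fixed-rate codes and systematic prefixes are also outside the model, because their symbols are not sampled independently.

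## References

[1] J. Byers, M. Luby and M. Mitzenmacher, "A digital fountain approach to asynchronous reliable multicast," *IEEE J. Sel. Areas Commun.*, 2002.

[2] M. Luby, "LT codes," *Proc. IEEE FOCS*, 2002.

[3] A. Shokrollahi, "Raptor codes," *IEEE Trans. Inf. Theory*, 2006.

[4] A. Shokrollahi, S. Lassen and R. Karp, "Systems and processes for decoding chain reaction codes through inactivation," U.S. Patent 6,856,263, 2005.

[5] A. Shokrollahi and M. Luby, "Raptor codes," *Found. Trends Commun. Inf. Theory*, vol. 6, nos. 3–4, pp. 213–322.

[6] F. Lázaro, G. Liva and G. Bauch, "Inactivation decoding analysis for LT codes," *Proc. Allerton Conf.*, 2015, arXiv:1510.08364.

[7] R. Karp, M. Luby and A. Shokrollahi, "Finite length analysis of LT codes," *Proc. IEEE ISIT*, 2004.

[8] F. Lázaro, G. Liva and G. Bauch, "Inactivation decoding of LT and Raptor codes: Analysis and code design," *IEEE Trans. Commun.*, 2017, arXiv:1706.05814.

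[9] S. Yang, T.-C. Ng and R. W. Yeung, "Finite-length analysis of BATS codes," arXiv:1312.4811.

[10] S. Kokalj-Filipović, E. Soljanin and P. Spasojević, "Low complexity differentiating adaptive erasure codes for multimedia wireless broadcast," arXiv:1209.4066.

[11] E. Paolini, G. Liva, B. Matuz and M. Chiani, "Maximum likelihood erasure decoding of LDPC codes: Pivoting algorithms and code design," *IEEE Trans. Commun.*, 2012.

[12] Y. Imry and S.-K. Ma, "Random-field instability of the ordered state of continuous symmetry," *Phys. Rev. Lett.*, 1975.

[13] S. Chatterjee, "Chaos, concentration, and multiple valleys," arXiv:0810.4221.

[14] R. W. R. Darling and J. R. Norris, "Structure of large random hypergraphs," *Ann. Appl. Probab.*, 2005.

[15] M. Aizenman, H. Kesten and C. M. Newman, "Uniqueness of the infinite cluster and continuity of connectivity functions for short and long range percolation," *Commun. Math. Phys.*, 1987.

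[16] N. Littlestone and M. Warmuth, "Relating data compression and learnability," manuscript, 1986.

[17] C. McDiarmid, "On the method of bounded differences," *Surveys in Combinatorics*, 1989.
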